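\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Qb}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}

\begin{center}
\textbf{\Large The Bernstein--von Mises Threshold for\\[2pt] Observation Driven Time Series Models}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the exact posterior, and its noisy approximate Bayesian computation (ABC) counterpart, for observation driven models of a time-varying location or log-scale. The class contains EGARCH(1,1) and score driven recursions with Student or stable noise. Let $A$ be the derivative of the recursion with respect to the state. The natural invertibility condition is $\E\log|A|<0$, but existing distribution theory needs $\E A^2<1$ and a contraction condition that is uniform in the state. We find the limit of the posterior throughout the invertible region. Let $\kappa=\sup\{s:\E|A|^s\le1\}$. A Bernstein--von Mises theorem holds at scale $n^{-1/2}$ if $\kappa>2$, and at scale $(n\log n)^{-1/2}$ if $\kappa=2$. If $\kappa<2$ it fails, although the likelihood is smooth. The parameters of the recursion are then learnt at scale $n^{-1/\kappa}$, and the rescaled posterior converges to a random density which is almost surely not Gaussian. The exponent $1/\kappa$ can be arbitrarily large. The rates are optimal, and they are the same for every fixed ABC tolerance.
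\end{abstract}

\section{Introduction}\label{sec:intro}

In an observation driven model \cite{cox}, the law of $Y_k$ given the past depends on a state $X_{k-1}$, which is updated by a rule $X_k=\Phi^\theta(X_{k-1},Y_k)$. Examples include EGARCH \cite{nelson} and score driven models \cite{creal,harvey}. For observation laws that can be simulated but not evaluated, Jasra, Kantas and Ehrlich \cite{jke} construct an ABC posterior for $\theta$ and the initial state. They study its mode when the initial state is known and every map $\Phi^\theta(\cdot,y)$ is a contraction. They ask about Bayesian consistency, Bernstein--von Mises theorems and the efficiency lost by noisy ABC.

These questions meet a gap that is present even for the exact likelihood. Write $A_k=\partial_x\Phi^{\theta^*}(X_{k-1},Y_k)$, with $\theta^*$ the true parameter. Small errors in the state are forgotten when $\E\log|A_k|<0$; see \cite{sorokin} for EGARCH. Consistency of likelihood estimators is known under versions of this condition that are uniform in the state \cite{blasques,douc,straumann,wintenberger}. Asymptotic normality \cite{harvey,straumann,wintenberger} and local asymptotic normality \cite{francq} also require finite Fisher information. For the models considered here, this means $\E A_k^2<1$. By Jensen's inequality, the second condition fails strictly before the first. A layer of invertible models therefore lies next to the boundary of invertibility, and for it we know of no rate of convergence or limit law.

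We determine the limit of the posterior on the whole invertible region, for first order location and log-scale models. The posterior is asymptotically Gaussian if and only if $\E A_k^2\le1$. Otherwise it contracts at scale $n^{-1/\kappa}$, where $\E|A_k|^\kappa=1$ and $0<\kappa<2$, and the log-likelihood converges to an infinitely divisible process that is not quadratic. No uniform contraction is assumed, the initial state may be unknown or misspecified, and the prior may charge non-invertible parameters. The results include noisy ABC, so they answer the three questions above for this class.

The mechanism is as follows. The derivative of the state with respect to $\theta$ solves a random linear recursion, of the kind shown by Kesten \cite{kesten} and Goldie \cite{goldie} to have tail index $\kappa$. A parameter error $\delta$ usually moves the state by $\mathcal O(\delta)$. About once in every $\delta^{-\kappa}$ steps, a run of large multipliers amplifies this to order one. When $\kappa<2$ these bursts carry all the information about $\theta$. The recursion cannot be linearised during a burst, so a limit theorem for the score would not identify the limit of the posterior.

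Rates faster than $n^{-1/2}$ are known for autoregressions with infinite variance \cite{davis}. In our setting the state has moments of all orders, and the noise may be Gaussian. Fast rates have also been reported for deterministic chaos observed in noise \cite{horbelt,hung}, for which consistency is studied in \cite{mcgoff}. There the Lyapunov exponent is positive and the observations do not feed back. Our proofs borrow the form of Goldie's tail constant \cite{goldie}, the power Lyapunov functions for two-point motions of Baxendale and Stroock \cite{baxendale}, Hellinger transforms \cite{strasser}, the likelihood ratio approach of \cite{ibragimov}, and the square root argument of Walker \cite{walker}.

Section \ref{sec:model} gives the model and the main theorem. Section \ref{sec:local} states the results on the likelihood from which the theorem follows. Section \ref{sec:examples} treats two examples, and Section \ref{sec:summ} lists open problems. All proofs are in the appendix.

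\section{Exact and approximate posteriors}\label{sec:model}

\subsection{The model and noisy ABC}

Let $T_x$, $x\in\R$, denote either the translations $T_xy=y+x$ or the dilations $T_xy=e^xy$ of the real line. Let $\xi,\xi_1,\xi_2,\dots$ be i.i.d.\ with density $f$. The model is
\begin{equation}\label{eq:model}
Y_k=T_{X_{k-1}+\tau}\,\xi_k,\qquad X_k=\Phi^\theta(X_{k-1},Y_k):=\omega+\beta X_{k-1}+g^a(T_{-X_{k-1}}Y_k).
\end{equation}
Here $g^a=g_0+\sum_{i=1}^{p-2}a_ig_i$ with known functions $g_i$, and $\theta=(\omega,\beta,a)\in\R^p$. The scalar $\tau$ is the location or log-scale of the noise, and we put $\gamma=(\theta,\tau)$. If $\tau$ is known, its coordinate is deleted from all statements and proofs.

Let $h(x,\cdot)$ be the density of $T_x\xi$. For a tolerance $\epsilon\ge0$ set
\[
h^\epsilon(x,y)=\frac12\int_{-1}^1h(x+\epsilon s,y)\,ds,\qquad \hat Y_k=T_{\epsilon S_k}Y_k,
\]
where the $S_k$ are independent and uniform on $[-1,1]$. For $\epsilon>0$ and up to a factor free of $x$, $h^\epsilon(x,y)$ is the probability that a simulated observation lands in $\{T_sy:|s|<\epsilon\}$. Perturbing the data in this way is noisy ABC \cite{dean,fearnhead}. Let $X_0^{\theta,x}=x$ and $X_k^{\theta,x}=\Phi^\theta(X_{k-1}^{\theta,x},Y_k)$. Given a prior density $\pi$ for $\gamma$ and a prior $\nu$ for the initial state, we study
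\begin{equation}\label{eq:post}
\Pi_n(d\gamma,dx)\propto\prod_{k=1}^nh^\epsilon\big(X_{k-1}^{\theta,x}+\tau,\hat Y_k\big)\,\pi(\gamma)\,d\gamma\,\nu(dx).
\end{equation}
For $\epsilon=0$ this is the exact posterior. For $\epsilon>0$ it can be targeted by the kernels of \cite{jke}. Note that we drive the recursion with the unperturbed data, so that each factor is, at the truth, the conditional density of $\hat Y_k$ given the past. In \cite{jke} the perturbed data also enter the recursion, and we make no claim about that version.

\subsection{Limit results for the posterior}

The data follow \eqref{eq:model} with parameter $\gamma^*=(\theta^*,\tau^*)$ and a fixed $X_0$. Replacing $\xi$ by $T_{\tau^*}\xi$, we take $\tau^*=0$. Define
\[
F_\theta(z,y)=\beta z+g^a(T_{-z}y)-g^a(y),\qquad A_k=\partial_zF_{\theta^*}(0,\xi_k),\qquad B_k=\big(1,X_{k-1},g_1(\xi_k),\dots,g_{p-2}(\xi_k)\big).
\]
The $A_k$ are the multipliers of Section \ref{sec:intro}. They are i.i.d.\ copies of $A=\partial_zF_{\theta^*}(0,\xi)$. We make the following assumptions.

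\begin{itemize}
\item[(\textbf{A1})] $|\beta^*|<1$. The priors $\pi$ and $\nu$ have compact support. The density $\pi$ is bounded, and it is continuous and positive at $\gamma^*$.
\item[(\textbf{A2})] Each map $z\mapsto g_i(T_{-z}y)$ is $C^2$. For every $K$ and $j=0,1,2$, the variable $\sup_{|z|\le K}|\partial_z^jg_i(T_{-z}\xi)|$ has moments of all orders.
\item[(\textbf{A3})] (i) For all $K,\iota>0$, $\Pb(\max_i\sup_{|z|\le K}|\partial_zg_i(T_{-z}\xi)|\le\iota)>0$.

(ii) There are $\rho<1$, $C<\infty$ and a continuous $V:\R\to[1,\infty)$, tending to infinity at $\pm\infty$, such that
\[
\E\big[\sup V\big(F_\theta(z,T_x\xi)+z'\big)^2\big]\le\rho V(z)^2+C\qquad\text{for all }z.
\]
The supremum is over $|x|\le2\epsilon$, $|z'|\le1$ and $\theta$ in a neighbourhood of $\theta^*$.
\item[(\textbf{A4})] The density $f$ is positive and continuous, $x\mapsto h(x,\cdot)$ is differentiable in quadratic mean, and $\KL(z):=\int f(y)\log\{f(y)/h(z,y)\}\,dy\le C(z^2\wedge1)V(z)$.
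\item[(\textbf{A5})] The law of $A$ has no atoms. The variables $1,g_1(\xi),\dots,g_{p-2}(\xi),A$ are linearly independent. If $g^a(T_{-z}\xi)-g^{a^*}(\xi)$ is a.s.\ constant, then $z=0$ and $a=a^*$.
\item[(\textbf{A6})] $\E\log|A|<0$.
\end{itemize}

Assumption (A3) says that a large error in the state eventually becomes small. Part (ii) is automatic when the $g_i$ are bounded. In Section \ref{sec:examples}, (A2--5) hold whatever the strength of the feedback, which is thus restricted only by (A6).

Differentiability in quadratic mean is preserved by Markov kernels \cite{lecam}, so $h^\epsilon$ has a finite Fisher information $I_\epsilon$. It is positive. Indeed, the Hellinger distance from $h^\epsilon(0,\cdot)$ to $h^\epsilon(z,\cdot)$ is subadditive in $z$ and not identically zero.

Put $\kappa=\sup\{s:\E|A|^s\le1\}\in(0,\infty]$. Then $\E|A|^s<1$ for $0<s<\kappa$. If $\kappa<\infty$, then $\E|A|^\kappa=1$ and $\E|A|^s>1$ for $s>\kappa$. The gradient of $X_k^{\theta,X_0}$ at $\theta^*$ solves
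\[
D_k=A_kD_{k-1}+B_k,\qquad D_0=0 .
\]
We write $(\bar X_k,\bar D_k)_{k\in\mathbb Z}$ for the stationary version of $(X_k,D_k)$. Finally, set
\[
\delta_n=\begin{cases}n^{-1/2},&\kappa>2,\\ (n\log n)^{-1/2},&\kappa=2,\\ n^{-1/\kappa},&\kappa<2,\end{cases}
\qquad\gamma_n(w)=(\theta^*+\delta_nu,\ t/\sqrt n)\quad\text{for }w=(u,t)\in\R^{p+1}.
\]

\begin{theorem}\label{thm:main}
Assume (A1--6) and fix $\epsilon\ge0$. The density of $w=\gamma_n^{-1}(\gamma)$ under $\Pi_n$ converges in law, as a random element of $L^1(\R^{p+1})$, to $L(w)/\int L$, where $L$ is as follows.
\begin{enumerate}
\item[(i)] If $\kappa>2$, then $\log L(w)=w\cdot\zeta-\frac12w^\top\Sigma w$ with $\zeta\sim\mathcal N(0,\Sigma)$, and $\Sigma=I_\epsilon\,\E[(\bar D_0,1)(\bar D_0,1)^\top]$ is positive definite.
\item[(ii)] If $\kappa=2$, the same holds with
\[
\Sigma=I_\epsilon\,\mathrm{diag}\bigg(\frac{\E[\bar D_1\bar D_1^\top-A_1^2\bar D_0\bar D_0^\top]}{2\,\E[A^2\log|A|]},\ 1\bigg).
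\]
\item[(iii)] If $\kappa<2$, then $\log L(u,t)=Z(u)+t\zeta-\frac12I_\epsilon t^2$, where $\zeta\sim\mathcal N(0,I_\epsilon)$ is independent of the process $Z$, whose law is given by \eqref{eq:lawZ} below. For every integer $m\ge1$, $Z(m^{1/\kappa}\,\cdot)$ is distributed as the sum of $m$ independent copies of $Z$. Moreover $\E e^{Z(u)}=1$, and $c|u|^\kappa\le-\E Z(u)\le C|u|^\kappa$ for some $c,C>0$.
\end{enumerate}
\end{theorem}

\begin{cor}\label{cor:main}
Assume (A1--6).
\begin{enumerate}
\item[(a)] The total variation distance from the posterior of $\gamma$ to the set of all normal laws tends to zero in probability if $\E A^2\le1$. If $\E A^2>1$, it converges in law to an almost surely positive variable.
\item[(b)] If $\hat\gamma_n$ is the coordinatewise posterior median, then $\gamma_n^{-1}(\hat\gamma_n)$ converges in law. For $\kappa\ge2$ the limit is $\mathcal N(0,\Sigma^{-1})$.
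\item[(c)] For $u\ne0$, no estimator of $u\cdot\theta$ has error $o_P(\delta_n)$ under both $\theta^*$ and $\theta^*+\delta_nu$, even if $X_0$ and $\tau$ are known.
\end{enumerate}
\end{cor}

\begin{rem}
A fixed tolerance never changes the rate. For $\kappa\ge2$, the asymptotic efficiency of noisy ABC relative to exact inference is $I_\epsilon/I_0$ in every direction. A recursion that contracts for every observation, as assumed in \cite{jke}, has $\kappa=\infty$.
\end{rem}

\section{Local analysis of the likelihood}\label{sec:local}

We assume (A1--6) from now on. Let $\F_k=\sigma(\xi_i,S_i:i\le k)$. The error $\Delta_k=X_k^{\theta,x}-X_k$ satisfies
\begin{equation}\label{eq:error}
\Delta_k=F_\theta(\Delta_{k-1},\xi_k)+(\theta-\theta^*)\cdot B_k .
\end{equation}
With $z=\Delta_0$ and $\hat\xi_k=T_{\epsilon S_k}\xi_k$, the product in \eqref{eq:post} is proportional to
\[
L_n(\gamma,z)=\prod_{k=1}^nR_k(\Delta_{k-1}+\tau),\qquad R_k(x)=\frac{h^\epsilon(x,\hat\xi_k)}{h^\epsilon(0,\hat\xi_k)} .
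\]
This is a positive martingale with mean one. By data processing and equivariance,
\begin{equation}\label{eq:kl}
-\E\log R_k(z)\le\KL(z),\qquad\E[R_k(z)\log R_k(z)]\le\KL(-z).
\end{equation}

\subsection{The frequency of bursts}

Put $b=\frac12\min(\kappa,1,2-\kappa)$ if $\kappa<2$, and $b=\frac12$ if $\kappa=2$.

\begin{prop}\label{prop:occ}
Fix $K$ and $s\in(0,\kappa)$. Let $\delta\ge0$ be small enough, $|\theta-\theta^*|\le K\delta$, $|X_0|,|\Delta_0|\le K$ and $1\le m\le\delta^{-2}$. There is an event $\Omega$, with $\Pb(\Omega^c)\le C_j\delta^j$ for every $j\geq 1$, such that
\begin{align}
\sum_{k=0}^m\E\big[(|\Delta_k|\wedge1)^sV(\Delta_k);\Omega\big]&\le C(|\Delta_0|^s+m\delta^s),\label{eq:occa}\\
\sum_{k=0}^m\E\big[(|\Delta_k|\wedge\eta)^{\kappa+b}V(\Delta_k);\Omega\big]&\le C\eta^b(|\Delta_0|^\kappa+m\delta^\kappa)\qquad(\kappa\le2,\ 0<\eta\le1).\label{eq:occb}
\end{align}
The same statements hold for $-\Delta_k$ under the law $\Qb$ with density $L_k((\theta,0),\Delta_0)$ on $\F_k$.
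\end{prop}

Both bounds clearly remain true when $V$ and $\Omega$ are dropped together. The case $\delta=0$, with $m$ arbitrary, is included.

The next result measures how fast a parameter error feeds the bursts. Let $\mathbb G=(0,\infty)$ if $A>0$ a.s., and $\mathbb G=\R\setminus\{0\}$ otherwise. For $\kappa\le2$, let $\mathcal H_d$ be the set of continuous $H:\R^d\to\R$ with $H(cv)=|c|^\kappa H(v)$ for all $c\in\mathbb G$. Such functions satisfy $\E H(Av)=H(v)$.

\begin{prop}\label{prop:flux}
For $u\neq0$, the law of $(\bar X_0,u\cdot\bar D_0)$ is not supported on a line. If $\kappa\le2$, then
\[
\mathcal J(H)=\lim_{m\to\infty}m^{-1}\E H(D_m)
\]
exists for all $H\in\mathcal H_p$, and $|\mathcal J(H)|\le C\sup_{|v|=1}|H(v)|$. Furthermore $\mathcal J(v\mapsto|u\cdot v|^\kappa)>0$ for $u\ne0$.
\end{prop}

\subsection{The information in one burst}

Let $\kappa<2$. Fix $J\ge1$ and $\alpha_1,\dots,\alpha_J>0$ with $\sum_j\alpha_j<\frac12$. For $z\in\R^J$ define
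\[
G(z)=1-\lim_{k\to\infty}\E\prod_{j=1}^JL_k(\gamma^*,z_j)^{\alpha_j}.
\]
The expectations decrease in $k$, so the limit exists. Thus $1-G$ is the Hellinger transform of the experiment in which only the initial state is unknown.

\begin{prop}\label{prop:G}
The function $G$ is continuous, $0\le G<1$ and $G(z)\le C|z|^\kappa$. Along some sequence $\eta\downarrow0$, the functions $\eta^{-\kappa}G(\eta\,\cdot)$ converge locally uniformly to a function $H_\alpha\in\mathcal H_J$. For $J=1$ we have $c_\alpha|v|^\kappa\le H_\alpha(v)\le C\alpha|v|^\kappa$, with $c_\alpha>0$ and $C$ independent of $\alpha$.
\end{prop}

\subsection{The limit of the likelihood ratio}

\begin{prop}\label{prop:lr}
For $j=1,\dots,J$ let $w_{n,j}\to w_j=(u_j,t_j)$ and $z_{n,j}\to z_j$. The true initial state may vary with $n$ in a bounded set. Then
\[
\big(L_n(\gamma_n(w_{n,j}),z_{n,j})\big)_{j\le J}\ \Longrightarrow\ \big(L^\circ(z_j)L(w_j)\big)_{j\le J}.
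\]
Here $L^\circ(z)=\lim_kL_k(\gamma^*,z)$, and $L$ is an independent process with the properties listed in Theorem \ref{thm:main}. Both are positive with mean one. If $\kappa<2$ and $U$ is the matrix with rows $u_j$, then
\begin{equation}\label{eq:lawZ}
\E\exp\Big\{\sum_j\alpha_jZ(u_j)\Big\}=\exp\{-\mathcal J(H_\alpha\circ U)\}.
\end{equation}
For every $\kappa$, if $w_n\to w$ and $z_n\to z$, then
\begin{equation}\label{eq:equi}
\E\big|L_n(\gamma_n(w_n),z_n)-L_n(\gamma_n(w),z)\big|\to0.
\end{equation}
\end{prop}

It remains to control distant parameters. The likelihood may oscillate violently there, so we bound mixtures of likelihoods directly. Let
\[
\Lambda_n(w)=\pi(\gamma_n(w))\int L_n(\gamma_n(w),x-X_0)\,\nu(dx).
\]

\begin{prop}\label{prop:tail}
$\displaystyle\lim_{K\to\infty}\limsup_{n\to\infty}\E\Big[\Big(\int_{|w|>K}\Lambda_n(w)\,dw\Big)^{1/2}\Big]=0$.
\end{prop}

\section{Examples}\label{sec:examples}

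\subsection{EGARCH(1,1)}

\subsubsection{Model}

Let $Y_k=\sigma_k\varepsilon_k$, with $\varepsilon_k$ i.i.d.\ standard normal, and
\[
\log\sigma_{k+1}^2=\omega_0+\beta\log\sigma_k^2+\lambda_1\varepsilon_k+\lambda_2|\varepsilon_k|,\qquad0<\beta<1,\quad\lambda_2>|\lambda_1|.
\]
Put $\tau=\log(\lambda_2/2)$ and $X_k=\log\sigma_{k+1}-\tau$. We obtain \eqref{eq:model} with dilations, $g_0(y)=|y|$, $g_1(y)=y$, $a=\lambda_1/\lambda_2$ and $\omega=\omega_0/2-(1-\beta)\tau$. The multiplier is $A=\beta-\frac12(\lambda_1\varepsilon+\lambda_2|\varepsilon|)$.

Assumptions (A2) and (A5) are immediate, and small values of $\xi$ give (A3)(i). For $|a|\le1$, $|x|\le2\epsilon$ and $M=2e^{2\epsilon}|\xi|$ we have
\[
\beta z-M\le F_\theta(z,T_x\xi)\le\beta z+Me^{-z}.
\]
As $M$ has all exponential moments and $0<\beta<1$, (A3)(ii) holds with $V(z)^2=1+z_+^2+e^{-4z}$. Finally $\KL(z)=z+\frac12(e^{-2z}-1)$, which gives (A4).

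\subsubsection{Consequences}

Theorem \ref{thm:main} applies whenever $\E\log|A|<0$. If $\E A^2>1$, then $\beta$, $\lambda_1/\lambda_2$ and $\omega$ are learnt at scale $n^{-1/\kappa}$, while $\lambda_2$ is learnt at scale $n^{-1/2}$.

Take $\lambda_1=0$ and let $\beta\downarrow0$. The Gaussian regime ends at $\lambda_2=2$, the scale is $n^{-1}$ at $\lambda_2=\sqrt{2\pi}$, and $1/\kappa$ diverges as $\lambda_2$ approaches the boundary of invertibility at $2\exp(-\E\log|\varepsilon|)\approx3.77$. This feedback is much stronger than is usually fitted to daily returns. For such data the relevant case is (i), where the gain is that no uniform invertibility condition has to be checked or imposed on the prior.

\subsection{A score driven recursion with Student or stable noise}

\subsubsection{Model}

Take dilations, $g_0=0$, $a^*\ne0$ and $g_1(y)=(d+1)\varphi(y)-1$, where $\varphi(y)=y^2/(d+y^2)$ and $d>0$ is known. With Student noise on $d$ degrees of freedom this is the Beta-$t$-EGARCH model \cite{harvey}. With symmetric stable noise of index less than two the likelihood is in general intractable, as in the application of \cite{jke}. In both cases
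\[
A=\beta^*-2a^*(d+1)\varphi(\xi)(1-\varphi(\xi)).
\]
The functions in (A2) are bounded, small values of $\xi$ give (A3)(i), and $V(z)=1+z^2$ satisfies (A3)(ii). For both noise laws $(y\partial_y)^j\log f(y)$ is bounded for $j=1,2$, which gives (A4). The variable $A$ has no atoms, and $1,\varphi,\varphi(1-\varphi)$ are linearly independent. If $a\varphi(e^{-z}y)-a^*\varphi(y)$ is constant, the limits $y\to0$ and $y\to\infty$ give $a=a^*$, and then $z=0$. So (A5) holds.

\subsubsection{Consequences}

For small $|a^*|$ we have $\kappa=\infty$, and for large $|a^*|$ we have $\E\log|A|>0$. In between, $\kappa$ passes through every value in $(0,2]$. All three regimes therefore occur with a bounded state and an analytic recursion.

\section{Conclusions}\label{sec:summ}

For first order location and log-scale models, the single index $\kappa$ decides both the rate and the type of limit of the exact and noisy ABC posteriors. Several questions are not settled here.
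\begin{itemize}
\item We use that the state is scalar and that the multipliers are i.i.d. State dependent or matrix valued multipliers would require a Markov renewal version of Proposition \ref{prop:G}.
\item We say nothing about the case $\E\log|A|\ge0$.
\item The likelihood is controlled in $L^1$ and not uniformly, so the results do not cover the maximum likelihood or MAP estimators.
\end{itemize}

\appendix

\section{Proofs for Section \ref{sec:model}}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By \eqref{eq:equi}, the maps $(w,z)\mapsto L_n(\gamma_n(w),z)\in L^1(\Pb)$ are asymptotically equicontinuous on compact sets. By Fatou's lemma $L^\circ$ and $L$ are continuous in $L^1(\Pb)$, and we take measurable versions.

Partition $\{|w|\le K\}\times\mathrm{supp}\,\nu$ into finitely many small sets, and replace the likelihood ratio on each by its value at one point. The resulting step functions converge in law by Proposition \ref{prop:lr}. The expected $L^1$ error is small for a fine partition, both for large $n$ and in the limit. Hence, in $L^1(\{|w|\le K\})$,
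\[
\Lambda_n\ \Longrightarrow\ \Big(\pi(\gamma^*)\int L^\circ(x-X_0)\,\nu(dx)\Big)L .
\]
The factor in brackets is a.s.\ positive and finite. Proposition \ref{prop:tail} shows that $\int L<\infty$ a.s.\ and extends the convergence to $L^1(\R^{p+1})$. The posterior density is $\Lambda_n/\int\Lambda_n$, and normalisation is continuous at the limit.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:main}]
The distance in (a) is invariant under invertible affine maps and continuous on $L^1$, and the normal densities form a closed set. Since $\E A^2\le1$ is equivalent to $\kappa\ge2$, it suffices to show that the limit is a.s.\ not normal when $\kappa<2$. As $\E e^{Z(u)}=1$, we have $\E|Z(u)|\le2+C|u|^\kappa$. Hence $K^{-p-2}\int_{|u|\le K}|Z(u)|\,du\to0$ in probability as $K\to\infty$. On the event that the limit is normal, this quantity tends to a positive number. That event is therefore null.

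Part (b) holds because the median is continuous at positive densities. For (c), apply Proposition \ref{prop:lr} with $\epsilon=0$, $z=0$ and $t=0$. The limit is positive with mean one, so the two sequences of laws are mutually contiguous. An estimator with error $o_P(\delta_n)$ under $\theta^*$ thus has error $-\delta_n(|u|^2+o_P(1))$ under $\theta^*+\delta_nu$.
\end{proof}

\section{Proofs for Section \ref{sec:local}}

\subsection{Preliminaries}

Constants $c,C$ may change from line to line. So may $M$, which denotes a function of the current innovation with moments of all orders. We write $F(z)$ for $F_{\theta^*}(z,\xi)$, applied coordinatewise to vectors. For $\theta=\theta^*+\delta u$ we write \eqref{eq:error} as $\Delta_k=F(\Delta_{k-1})+\delta\tilde B_k$. By (A2), for $u$ and $z=\Delta_{k-1}$ in bounded sets,
\begin{equation}\label{eq:lin}
|F'(z)-A|\le M|z|,\qquad|F(z)-Az|\le M|z|^2,\qquad|\tilde B_k-u\cdot B_k|\le M|z|.
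\end{equation}
Since $X_k=\omega^*+\beta^*X_{k-1}+g^{a^*}(\xi_k)$, each moment of $B_k$ is bounded in $k$.

If $H$ is positively homogeneous of degree $\kappa\le2$ and $C^1$ away from the origin, then
\begin{equation}\label{eq:incr}
|H(v+v')-H(v)|\le C\big(|v'|^\kappa+|v'||v|^{\kappa-1}\I_{\{\kappa>1\}}\big).
\end{equation}
In particular $|H(F(z))-H(Az)|\le M|z|^{\kappa+2b}$ for bounded $z$.

For $\kappa\le2$ let $\Psi(z)=(|z|\wedge1)^\kappa-\frac{\kappa}{\kappa+b}(|z|\wedge1)^{\kappa+b}$ and $\Psi_\eta(z)=\eta^\kappa\Psi(z/\eta)$. As a function of $|z|^\kappa$, $\Psi$ is nondecreasing, $1$-Lipschitz and concave, and it is strictly concave on $[0,1]$. By Jensen's inequality $\Psi(z)-\E\Psi(Az)$ is nonnegative, and positive for $0<|z|\le1$. As $z\to0$ it is asymptotic to $\frac\kappa{\kappa+b}(\E|A|^{\kappa+b}-1)|z|^{\kappa+b}$. Hence, for all $\eta>0$ and $z\in\R$,
\begin{equation}\label{eq:slack}
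\E\Psi_\eta(Az)\le\Psi_\eta(z)-c\,\eta^{-b}|z|^{\kappa+b}\I_{\{|z|\le\eta\}} .
\end{equation}

\begin{lem}\label{lem:drift}
Let $\chi_i,v_i\ge0$ be adapted to $(\mathscr G_i)$, and let $\rho\in[0,1)$, $c\in(0,1)$, $C>0$. Suppose that
\[
\E[\chi_iv_i|\mathscr G_{i-1}]\le\rho v_{i-1}+C,\qquad\E[\chi_i|\mathscr G_{i-1}]\le1-c\,\I_{\{v_{i-1}\le2C/(1-\rho)\}}.
\]
Then $\E[\chi_1\cdots\chi_i(1+v_i)|\mathscr G_0]\le C'\rho_1^i(1+v_0)$, where $C'$ and $\rho_1<1$ depend only on $\rho,c,C$.
\end{lem}

\begin{proof}
Let $\iota=c/(2C)$. Then $\E[\chi_i(1+\iota v_i)|\mathscr G_{i-1}]$ is at most $1-c/2+\iota\rho v_{i-1}$ if $v_{i-1}\le2C/(1-\rho)$, and at most $1+\iota(1+\rho)v_{i-1}/2$ otherwise. In both cases it is at most $\rho_1(1+\iota v_{i-1})$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:occ}}

Let $\Omega$ be the event that $|(\theta-\theta^*)\cdot B_k|\le\sqrt\delta$ for all $k\le m$. Markov's inequality gives the bound on $\Pb(\Omega^c)$. Truncate the last term of \eqref{eq:error} at $\pm\sqrt\delta$. This changes nothing on $\Omega$, so it is enough to bound the truncated process. We still have $|\tilde B_k|\le M+C|B_k|$ when $|\Delta_{k-1}|\le1$.

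\emph{Step 1: large errors.} Fix $\eta_0\in(0,1]$ and $s'>0$. We claim that, for small $\delta$,
\begin{equation}\label{eq:soj}
\sum_{k\le m}\E[V(\Delta_k);|\Delta_k|>\eta_0]\le C|\Delta_0|^{s'}+C\sum_{k\le m}\E[|\Delta_k|^{s'};|\Delta_k|\le\eta_0].
\end{equation}
By (A3)(ii), $\E[V(\Delta_{k+l})^2|\F_k]\le\rho V(\Delta_k)^2+C$ with $C$ independent of $l\ge1$. Choose $K'\geq1$ so that $[-K',K']$ contains $\{V^2\le2C/(1-\rho)\}$. By (A3)(i), with probability bounded below an innovation gives $|F_\theta(z,\xi)|\le\frac12(1+|\beta^*|)|z|$ on this interval. For $l$ large and $\delta$ small, $l$ such innovations in a row lead from $[-K',K']$ into $[-\eta_0,\eta_0]$.

Apply Lemma \ref{lem:drift} to blocks of length $l$, with $v=V^2$ and $\chi_i$ the indicator that block $i$ avoids $[-\eta_0,\eta_0]$. By Minkowski's inequality, when $|\Delta_k|\le K\vee1$, the sum of $V(\Delta_j)$ over $j>k$ before the next visit to $[-\eta_0,\eta_0]$ has bounded conditional second moment. If $|\Delta_k|\le\eta_0$, this sum is empty unless $M|\Delta_k|>\eta_0/2$, which has conditional probability at most $C|\Delta_k|^{2s'}$. The Cauchy--Schwarz inequality gives \eqref{eq:soj}.

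\emph{Step 2: the bound \eqref{eq:occa}.} Choose $\eta_0$ with $\E(|A|+M\eta_0)^s<1$. If $|\Delta_{k-1}|\le\eta_0$, then
\[
\E[|\Delta_k|^s|\F_{k-1}]\le(1-c)|\Delta_{k-1}|^s+C\delta^s\E[|\tilde B_k|^s|\F_{k-1}].
\]
Otherwise $(|\Delta_k|\wedge\eta_0)^s$ cannot increase at this step. Summing over $k$ gives
\[
\sum_{k\le m}\E[|\Delta_k|^s;|\Delta_k|\le\eta_0]\le C(|\Delta_0|^s+m\delta^s),
\]
and we conclude by \eqref{eq:soj}.

\emph{Step 3: the bound \eqref{eq:occb}.} Write $\mathsf m=|\Delta_0|^\kappa+m\delta^\kappa$. By \eqref{eq:incr}, replacing $Az$ by $F(z)$ in \eqref{eq:slack} costs at most $C|z|^{\kappa+2b}$. So \eqref{eq:slack} holds for $F(z)$, with $c$ halved, when $|z|\le\eta\le\eta_0$ and $\eta_0$ is small. If $|\Delta_{k-1}|>\eta$, then $\Psi_\eta$ is at its maximum and cannot increase.

When $|\Delta_{k-1}|\le\eta$, \eqref{eq:incr} and Young's inequality show that adding $\delta\tilde B_k$ changes $\Psi_\eta$ by at most
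\[
C\delta^\kappa\big\{(1+M+|B_k|)^C+|\Delta_{k-1}/\delta|^{s'}\big\},
\]
for any fixed $s'\in((\kappa-1)_+,\kappa)$. By Step 2, the expected sum of these terms is at most $C(m\delta^\kappa+\delta^{\kappa-s'}|\Delta_0|^{s'})\le C\mathsf m$. Summing the increments of $\Psi_\eta$ therefore gives
\[
\sum_{k\le m}\E[|\Delta_k|^{\kappa+b};|\Delta_k|\le\eta]\le C\eta^b\mathsf m\qquad(\eta\le\eta_0).
\]
In particular $\sum_k\Pb(\eta/2<|\Delta_k|\le\eta)\le C\eta^{-\kappa}\mathsf m$. Add these bounds over dyadic scales, and use \eqref{eq:soj} with exponent $\kappa+b$. This gives $\sum_k\E[V(\Delta_k);|\Delta_k|>\eta]\le C\eta^{-\kappa}\mathsf m$, and \eqref{eq:occb} follows.

\emph{Step 4: the law $\Qb$.} Under $\Qb$, the conditional density of $\hat\xi_k$ is $h^\epsilon(\Delta_{k-1},\cdot)$. On an enlarged space we may thus write $\xi_k':=T_{-\Delta_{k-1}}\xi_k=T_{x_k}\xi_k''$, where $|x_k|\le2\epsilon$ and $\xi''_k$ has density $f$ and is independent of the past. Exchanging the roles of the two recursions gives
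\[
-\Delta_k=F_{\theta^*}(-\Delta_{k-1},\xi_k')+(\theta^*-\theta)\cdot B_k',\qquad B_k'=\big(1,X_{k-1}^{\theta,x},g_1(\xi'_k),\dots,g_{p-2}(\xi_k')\big),
\]
with $X_k^{\theta,x}=\omega+\beta X_{k-1}^{\theta,x}+g^a(\xi_k')$. Define $\Omega$ through $B_k'$, and continue with fresh innovations of density $f$ after the first truncation. Assumptions (A2--3) allow for the shift $x_k$, so the moment bounds and Step 1 are unchanged.

By (A4), the conditional law of $\xi_k$ is within Hellinger distance $C|\Delta_{k-1}|$ of $f$, and hence so is that of $\xi_k'$. By Cauchy--Schwarz, the conditional means of $|F(z)|^s$ and $\Psi_\eta(F(z))$ at $z=-\Delta_{k-1}$ change by $\mathcal O(|z|^{s+1})$ and $\mathcal O(|z|^{\kappa+1})$. These terms are absorbed in Steps 2 and 3 by decreasing $\eta_0$. \qed

\subsection{Proof of Proposition \ref{prop:flux}}

The stationary solution is $\bar D_0=\sum_{j\ge0}P_j\bar B_{-j}$, where $P_j=A_0A_{-1}\cdots A_{-j+1}$ is independent of $\bar B_{-j}$, the stationary version of $B_{-j}$. For $0<s<\kappa$, $\E|P_j|^s$ decays geometrically. Hence $D_k$ and $\bar D_k$ have bounded moments of order $s$. Moreover, any solution of the recursion for $(X_k,D_k)$ approaches the stationary one in probability, uniformly over bounded starting points.

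By (A5), $g^{a^*}(\xi)$ is not constant, so neither is $\bar X_0$. Suppose that $u\cdot\bar D_0=c_1+c_2\bar X_0$ a.s., and write $u=(u_\omega,u_\beta,u_a)$. For almost every value $x$ of $\bar X_0$, we then have a.s.
\[
c_1+c_2\{\omega^*+\beta^*x+g^{a^*}(\xi)\}=A(c_1+c_2x)+u_\omega+u_\beta x+\textstyle\sum_iu_{a,i}\,g_i(\xi).
\]
Comparing two values of $x$ gives $c_2\beta^*=c_2A+u_\beta$, so $c_2=u_\beta=0$. The linear independence in (A5) then forces $u=0$. This proves the first claim.

Let $\kappa\le2$, and let $H\in\mathcal H_p$ satisfy \eqref{eq:incr}. Since $\E H(A_kD_{k-1})=\E H(D_{k-1})$, we have $\E H(D_m)=\sum_{k=1}^m\E[H(D_k)-H(A_kD_{k-1})]$. The differences are uniformly integrable by \eqref{eq:incr}, so
\begin{equation}\label{eq:flux}
\mathcal J(H)=\E[H(\bar D_1)-H(A_1\bar D_0)].
\end{equation}
In particular $\E|D_m|^\kappa\le Cm$. Existence of $\mathcal J(H)$ for all $H\in\mathcal H_p$, and its bound, follow by uniform approximation on the sphere.

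Now fix $u\ne0$. The support of $(\bar X_0,u\cdot\bar D_0)$ contains three non-collinear points. So there is $\iota>0$ such that $\Pb(|u\cdot\bar D_0+c_1+c_2\bar X_0|>\iota)\ge\iota$ for all $c_1,c_2$. For every $j$ we can write
\[
u\cdot\bar D_0=P_j\,(u\cdot\bar D_{-j}+c_1+c_2\bar X_{-j}),
\]
where $P_j,c_1,c_2$ are functions of $\xi_0,\dots,\xi_{-j+1}$, and so are independent of $(\bar X_{-j},\bar D_{-j})$. As in \cite{goldie}, decompose according to the first $j$ with $|P_j|>\eta/\iota$. For $\eta\ge1$ this gives
\begin{equation}\label{eq:cramer}
\Pb(|u\cdot\bar D_0|>\eta)\ge\iota\,\Pb\big(\sup_j|P_j|>\eta/\iota\big)\ge c\,\eta^{-\kappa}.
\end{equation}
The last step is Cram\'er's estimate \cite[Chapter XII]{feller}: if $\log|A|$ is non-lattice, $\E|A|^\kappa=1$ and $\E[|A|^\kappa\log|A|]<\infty$, then $y^\kappa\Pb(\sup_j|P_j|>y)$ has a positive limit as $y\to\infty$.

By stationarity and \eqref{eq:slack},
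\[
\E[\Psi_\eta(u\cdot\bar D_1)-\Psi_\eta(A_1u\cdot\bar D_0)]\ge c\,\eta^\kappa\,\Pb(\eta/2<|u\cdot\bar D_0|\le\eta).
\]
As $\eta\to\infty$, the left side tends to $\mathcal J(v\mapsto|u\cdot v|^\kappa)$, by \eqref{eq:incr}, \eqref{eq:flux} and dominated convergence. If this limit were zero, summing over dyadic scales would contradict \eqref{eq:cramer}. \qed

\subsection{Proof of Proposition \ref{prop:G}}

For $z\in\R^J$ let $W(z)=\prod_jR(z_j)^{\alpha_j}$, with $R$ the factor of the current step, and let $q(z)=1-\E W(z)$. By H\"older's inequality $\E W(z)^{1/\sum\alpha_j}\le1$, so $z\mapsto W(z)$ is continuous in $L^2$.

Put $y_j=R(z_j)^{1/2}-1$. Then $|W(z)-1|\le C|y|$, and $q(z)$ is the mean of
\[
1+\sum_j\alpha_j\{(1+y_j)^2-1\}-\prod_j(1+y_j)^{2\alpha_j}.
\]
This expression is $\mathcal O(|y|^2)$ everywhere, and equals $2\sum\alpha_jy_j^2-2(\sum\alpha_jy_j)^2+o(|y|^2)$ near $0$. Differentiability in quadratic mean gives
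\begin{equation}\label{eq:W}
\|W(z)-1\|_2\le C|z|,\qquad q(z)=q_0(z)+o(|z|^2),\qquad q_0(z)=\frac{I_\epsilon}2\Big\{\sum_j\alpha_jz_j^2-\Big(\sum_j\alpha_jz_j\Big)^2\Big\}.
\end{equation}
In this proof $\Delta_k=F(\Delta_{k-1})\in\R^J$, $\Delta_0=z$ and $N_k=\prod_jL_k(\gamma^*,z_j)^{\alpha_j}$. Both $N_k$ and $N_k^2$ are supermartingales. We use Proposition \ref{prop:occ} coordinatewise with $\delta=0$. It shows in particular that $\Delta_k\to0$ a.s.

\emph{Step 1: bounds and continuity.} By Jensen's inequality, \eqref{eq:kl}, (A4) and \eqref{eq:occb}, we have $\E N_k\ge\exp(-C\sum_j\alpha_j|z_j|^\kappa)$ on bounded sets. This gives $G<1$ and the upper bounds in the statement. The Markov property gives
\begin{equation}\label{eq:harm}
1-G(z)=\E\big[W(z)\{1-G(F(z))\}\big].
\end{equation}
Thus $\E N_k-\{1-G(z)\}=\E[N_kG(\Delta_k)]\le\|G(\Delta_k)\|_2$. The left side decreases in $k$, and by \eqref{eq:occa} its squares have a locally bounded sum. So it tends to zero locally uniformly. As $\E N_k$ is continuous in $z$, so is $G$.

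\emph{Step 2: the lower bound for $J=1$.} Let $\underline G(z)=(|z|^\kappa+|z|^{\kappa+b})\wedge1$. By \eqref{eq:incr} and \eqref{eq:W}, as $z\to0$,
\[
\E[W(z)\underline G(F(z))]=|z|^\kappa+|z|^{\kappa+b}\{\E|A|^{\kappa+b}+o(1)\}\ge\underline G(z).
\]
The function $q$ is continuous, positive away from $0$, and tends to $1$ at infinity. Hence $\underline G(z)\le\E[W(z)\underline G(F(z))]+Cq(z)$ for all $z$. Iterating gives $\underline G(z)\le\E[N_k\underline G(\Delta_k)]+C(1-\E N_k)$. Letting $k\to\infty$, we obtain $\underline G\le CG$.

\emph{Step 3: equicontinuity at small scales.} By \eqref{eq:W} and \eqref{eq:harm},
\begin{equation}\label{eq:almost}
G(z)=\E G(F(z))+\mathcal O(|z|^{\kappa+b})\qquad(|z|\le1).
\end{equation}
Run $\Delta_k$ and $\Delta_k'$ from $z$ and $z'$ with the same innovations. Put $r_k=|\Delta_k|+|\Delta'_k|$ and $d_k=|\Delta_k-\Delta_k'|$. Let $r_0\le\eta$ with $\eta$ small, and let $\sigma$ be the first time that $r_k>\eta$. By \eqref{eq:occb},
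\[
\E\sum_{k<\sigma}r_k^{\kappa+b}\le C\eta^br_0^\kappa,\qquad\Pb(\sigma<\infty)\le C(r_0/\eta)^\kappa .
\]
Since $r_{k+1}\le Mr_k$ for $k<\sigma$, the first bound also gives $\Pb(\sigma<\infty,r_\sigma>\frac12)\le C\eta^br_0^\kappa$.

For $k<\sigma$, \eqref{eq:lin} gives $d_{k+1}\le(|A|+Mr_k)d_k$ and $r_{k+1}\ge(|A|-Mr_k)r_k$. Therefore
\[
\E[d_{k+1}^\kappa(1-r_{k+1}^b)_+|\F_k]\le d_k^\kappa\big\{1+Cr_k^{2b}-r_k^b(\E|A|^{\kappa+b}-o(1))\big\},
\]
where $o(1)\to0$ as $r_k\to0$. Since $\E|A|^{\kappa+b}>1$, the process $d_k^\kappa(1-r_k^b)_+$ stopped at $\sigma$ is a supermartingale when $\eta$ is small. So $\Pb(\sigma<\infty,r_\sigma\le\frac12,d_\sigma>\iota)\le C(d_0/\iota)^\kappa$ for every $\iota>0$.

Let $\varpi$ be the modulus of continuity of $G$ on the unit ball. Summing \eqref{eq:almost} along both chains up to time $\sigma$ gives
\[
|G(z)-G(z')|\le C\big\{\eta^b+\eta^{-\kappa}\varpi(\iota)\big\}r_0^\kappa+C\iota^{-\kappa}d_0^\kappa .
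\]
The bracket can be made arbitrarily small by choosing first $\eta$ and then $\iota$. Hence the rescaled functions $\lambda^{-\kappa}G(\lambda\,\cdot)$ are asymptotically equicontinuous on compact sets as $\lambda\downarrow0$.

\emph{Step 4: homogeneity.} By the Arzel\`a--Ascoli theorem, a subsequence converges locally uniformly to a continuous $H_\alpha$ with $0\le H_\alpha(v)\le C|v|^\kappa$. By \eqref{eq:almost} and dominated convergence, $H_\alpha(v)=\E H_\alpha(Av)$.

For fixed $v$, the function $y\mapsto H_\alpha(yv)/|y|^\kappa$ is thus bounded, continuous and harmonic on the multiplicative group $\R\setminus\{0\}$, for the probability measure $|y|^\kappa\Pb(A\in dy)$. The Choquet--Deny theorem \cite{choquet} states that such a function on a locally compact abelian group is invariant under the closed subgroup generated by the support of the measure. As $A$ has no atoms, this subgroup is $\mathbb G$. So $H_\alpha\in\mathcal H_J$. \qed

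\subsection{Proof of Proposition \ref{prop:lr}}

Write $\delta=\delta_n$. Let $\Delta_k\in\R^J$ be the vector of errors, $t=(t_j)_j$, and $\tau_n=(t_{n,j})_j/\sqrt n$. Let $L_{k,j}$ be the $j$th likelihood ratio after $k$ steps. In Steps 1 to 4 we assume that $\Delta_0=\mathcal O(\delta)$. The arguments there are unchanged if the number of factors is $n-o(n)$ instead of $n$.

\medskip\noindent\emph{Step 1: averages.} Since $V$ tends to infinity, Proposition \ref{prop:occ} shows that $\max_{k\le n}|\Delta_k|$ is tight. For $\kappa\ge2$ it tends to zero in probability, by \eqref{eq:occb} if $\kappa=2$ and by \eqref{eq:occa} with $s>2$ otherwise.

Let $\phi_n\to\phi$ locally uniformly on $\R\times\R^J$, with $\phi$ continuous. Suppose that for some $s\in[0,\kappa)$ and every $K$,
\[
|\phi_n(x,v)|\le C_K(1+|x|)^C(1+|v|^s)\qquad(|v|\le K/\delta).
\]
We claim that, in probability,
\begin{equation}\label{eq:lln}
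\max_{m\le n}\Big|\frac1n\sum_{k<m}\phi_n(X_k,\Delta_k/\delta)-\frac mn\,\E\phi(\bar X_0,U\bar D_0)\Big|\to0 .
\end{equation}
Take $k$ uniform on $\{0,\dots,n-1\}$. By \eqref{eq:occa} with an exponent in $(s,\kappa)$, the pair $(X_k,\Delta_k/\delta)$ is tight, and the summand restricted to $|\Delta_k|\le K$ is uniformly integrable. We may therefore suppose that $\phi_n=\phi$ has compact support.

Fix $l$. Given $(X_k,\Delta_k/\delta)$ in a compact set, \eqref{eq:lin} shows that the next $l$ values of $\Delta_i/\delta$ are uniformly approximated in probability by the recursion $v_i=A_iv_{i-1}+UB_i$. This recursion forgets its starting point, so by the ergodic theorem the average of $\phi$ over its first $l$ steps is close in $L^1$ to $\E\phi(\bar X_0,U\bar D_0)$ for large $l$. Replacing each summand by the average of the next $l$ summands changes \eqref{eq:lln} by $\mathcal O(l/n)$. The claim follows.

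\medskip\noindent\emph{Step 2: the case $\kappa\ge2$.} We show that, in probability,
\begin{equation}\label{eq:qv}
I_\epsilon\sum_{k<n}(\Delta_{k,i}+\tau_{n,i})(\Delta_{k,j}+\tau_{n,j})\to w_i^\top\Sigma w_j .
\end{equation}
For $\kappa>2$ this is \eqref{eq:lln} with $\phi$ quadratic.

For $\kappa=2$ the cross terms vanish, since $\sum_k|\Delta_k|=\mathcal O_P(n\delta)=o_P(\sqrt n)$. Let $\Upsilon(y)=y^2\log(1/|y|)$. Then
\[
|\Upsilon'(y)|\le C(|y|^{1/2}+|y|^{3/2}),\quad\E\Upsilon(Ay)=\Upsilon(y)-y^2\E[A^2\log|A|],\quad\Upsilon(\delta y)=\delta^2\{y^2\log(1/\delta)+\Upsilon(y)\}.
\]
Fix $\lambda\in\R^J$ and put $y_k=\lambda\cdot\Delta_k$. For $|\Delta_k|\le1$, these relations and \eqref{eq:lin} give
\[
\E[\Upsilon(y_{k+1})|\F_k]-\Upsilon(y_k)=-y_k^2\,\E[A^2\log|A|]+\mathcal O(|\Delta_k|^{5/2})+\delta^2\log(1/\delta)\,\phi_n(X_k,\Delta_k/\delta).
\]
Here $\phi_n$ is as in Step 1 with $s=3/2$, and its limit is
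\[
\phi(x,v)=\E\big[\{\lambda\cdot(A_1v+UB_1)\}^2-(\lambda\cdot A_1v)^2\,\big|\,X_0=x\big].
\]
By \eqref{eq:occb}, $\sum_k|\Delta_k|^{5/2}=\mathcal O_P(n\delta^2)\to0$. The conditional variance of $\Upsilon(y_{k+1})$ is at most $C|\Delta_k|^3+C\delta^3(1+|X_k|)^5$, so the martingale part of $\Upsilon(y_n)-\Upsilon(y_0)$ tends to zero in probability. So does $\Upsilon(y_n)-\Upsilon(y_0)$ itself. Since $n\delta^2\log(1/\delta)\to\frac12$, summing over $k$ gives
\[
\sum_{k<n}y_k^2\to\frac{\E\phi(\bar X_0,U\bar D_0)}{2\,\E[A^2\log|A|]} .
\]
Polarisation yields \eqref{eq:qv}.

By differentiability in quadratic mean, $R_k(z)^{1/2}=1+\frac12z\dot\ell_k+o_{L^2}(z)$, with $\dot\ell_k$ i.i.d., centred and of variance $I_\epsilon$. Also $\E R_k(z)^{1/2}=1-\frac18I_\epsilon z^2+o(z^2)$. The arguments $z=\Delta_{k-1,j}+\tau_{n,j}$ are predictable and uniformly small, and they satisfy \eqref{eq:qv}. Expanding the logarithm to second order, as in \cite{swensen}, gives
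\[
\log L_{n,j}=\sum_{k=1}^n(\Delta_{k-1,j}+\tau_{n,j})\dot\ell_k-\tfrac12w_j^\top\Sigma w_j+o_P(1).
\]
The martingale central limit theorem gives the limits (i) and (ii). In both cases $\Sigma$ is positive definite, by Proposition \ref{prop:flux} and \eqref{eq:flux}.

\medskip\noindent\emph{Step 3: the Hellinger transform for $\kappa<2$.} Now $n\delta^\kappa=1$. Let $N_k=\prod_jL_{k,j}^{\alpha_j}$. We prove that
\begin{equation}\label{eq:hell}
\E N_n\to e^{-\psi},\qquad\psi=\mathcal J(H_\alpha\circ U)+q_0(t).
\end{equation}
The idea is to build a martingale from $G$. Since $G$ is only known to be continuous, we first replace it near the origin by a smooth homogeneous function.

Fix $\iota\in(0,1)$. Choose a nonnegative $\tilde H\in\mathcal H_J$, smooth away from $0$, with $|\tilde H-H_\alpha|\le\iota$ on the unit sphere. Then take $\eta$ in the sequence of Proposition \ref{prop:G}, small enough in terms of $\iota$ and $\tilde H$. Let $\chi:\R^J\to[0,1]$ be smooth, equal to $0$ for $|z|\le\eta$ and to $1$ for $|z|\ge2\eta$. Set
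\[
\tilde G=(1-\chi)\tilde H+\chi G .
\]
Then $0\le\tilde G(z)\le C|z|^\kappa$, and $1-\tilde G\ge c_K>0$ on $\{|z|\le K\}$, with constants independent of $\iota$ and $\eta$.

Condition on $\F_k$, and write $z=\Delta_k$ and $z'=\Delta_{k+1}=F(z)+\delta\tilde B_{k+1}$. Define
\[
r_k=1-\tilde G(z)-\E\big[W(z+\tau_n)\{1-\tilde G(z')\}\big]=r_k^{(1)}+r_k^{(2)}+r_k^{(3)},
\]
where
\begin{align*}
r_k^{(1)}&=1-\tilde G(z)-\E\big[W(z)\{1-\tilde G(F(z))\}\big],\\
r_k^{(2)}&=\E\big[W(z)\{\tilde G(z')-\tilde G(F(z))\}\big],\\
r_k^{(3)}&=\E\big[\{W(z)-W(z+\tau_n)\}\{1-\tilde G(z')\}\big].
\end{align*}

\emph{The first term is small.} By \eqref{eq:harm} and the choice of $\eta$, $|r_k^{(1)}|\le2\sup|\tilde G-G|\le C\iota\eta^\kappa$. For $|z|\le\eta$ we also have, using $\E\tilde H(Az)=\tilde H(z)$,
\[
r_k^{(1)}=q(z)+\E[(W(z)-1)\tilde H(F(z))]+\E[\tilde H(F(z))-\tilde H(Az)]+\E[W(z)(\tilde G-\tilde H)(F(z))].
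\]
By \eqref{eq:incr} and \eqref{eq:W}, the first three terms are bounded by $C_{\tilde H}|z|^{\kappa+b}$, and we may assume $C_{\tilde H}\le\eta^{-b}$. The last is bounded by $C\eta^{-b}|z|^{\kappa+b}$, because $|\tilde G-\tilde H|(y)\le C|y|^\kappa\I_{\{|y|>\eta\}}$. With $\eta'=\iota^{1/(\kappa+b)}\eta$, the two estimates combine to $|r_k^{(1)}|\le C\eta^{-b}(|z|\wedge\eta')^{\kappa+b}$. Then \eqref{eq:occb} gives
\begin{equation}\label{eq:r1}
\sum_{k<n}\E|r_k^{(1)}|\le C\iota^{b/(\kappa+b)},
\end{equation}
with $C$ independent of $\iota$ and $\eta$.

For the other two terms we let $n\to\infty$ with $\iota$ and $\eta$ fixed. We may suppose that $|\Delta_k|\le K$ and $|X_k|\le\delta^{-1/2}$ for all $k\le n$, since this has probability close to one for large $K$ and $n$. We also use that $\sum_{k\le n}|\Delta_k|^{\kappa+b}$ is tight, by \eqref{eq:occb}.

\emph{The second term gives $\mathcal J$.} The function $\chi G$ is bounded, continuous and zero near the origin, and $|z'-F(z)|\le M\sqrt\delta$. Its contribution to $r_k^{(2)}$ is therefore $o(1)$ uniformly. By Markov's inequality it is also $\mathcal O(|z|^3+\delta^3)$. So it is $o(1)|z|^2+\mathcal O(\delta^3)$, and its sum over $k$ is $o_P(1)$.

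The function $(1-\chi)\tilde H$ satisfies \eqref{eq:incr}. Its contribution is $n^{-1}\phi_n(X_k,\Delta_k/\delta)$, where $\phi_n$ is as in Step 1 with $s=(\kappa-1)_+$ and limit
\[
\phi(x,v)=\E[\tilde H(A_1v+UB_1)-\tilde H(A_1v)\,|\,X_0=x].
\]
By \eqref{eq:flux}, $\E\phi(\bar X_0,U\bar D_0)=\mathcal J(\tilde H\circ U)$. This is within $C\iota$ of $\mathcal J(H_\alpha\circ U)$.

\emph{The third term gives $q_0$.} It equals $q(z+\tau_n)-q(z)-\E[\{W(z)-W(z+\tau_n)\}\tilde G(z')]$. By \eqref{eq:W} and continuity, uniformly on $|z|\le K$,
\begin{gather*}
|q(z+\tau_n)-q(z)-q_0(t)/n|\le C|z|/\sqrt n+o(1)(|z|^2+1/n),\\
\|W(z)-W(z+\tau_n)\|_2\le\min\{o(1),\,C(|z|+n^{-1/2})\}.
\end{gather*}
Also $\|\tilde G(z')\|_2\le C|z|^\kappa+C(1+|X_k|)^\kappa/n$. Therefore
\[
|r_k^{(3)}-q_0(t)/n|\le Cn^{-1/2}|z|^{\kappa\wedge1}+o(1)\big\{|z|^{\kappa+b}+(1+|X_k|)^2/n\big\}.
\]
Choose $s\le1$ with $\kappa/2<s<\kappa$. By \eqref{eq:occa}, $\sum_k|\Delta_k|^{\kappa\wedge1}=\mathcal O_P(n^{1-s/\kappa})=o_P(\sqrt n)$. So these errors sum to $o_P(1)$.

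\emph{The martingale.} Put $\ell_k=-\log\{1-r_k/(1-\tilde G(\Delta_k))\}$. By construction,
\[
\mathcal M_m=N_m\{1-\tilde G(\Delta_m)\}\exp\Big(\sum_{k<m}\ell_k\Big)
\]
is a martingale. Let $r_k^\circ=\{\phi_n(X_k,\Delta_k/\delta)+q_0(t)\}/n$. We have shown that $\sum_k|r_k-r_k^\circ|\le\sum_k|r_k^{(1)}|+o_P(1)$. By \eqref{eq:lln}, $\max_k|r_k^\circ|\to0$, $\sum_k|r_k^\circ|$ is tight and $\sum_k|r_k^\circ|\tilde G(\Delta_k)\to0$, in probability. When $|\Delta_k|\le K$ and $|r_k|,|r_k^\circ|\le c_K/2$,
\[
|\ell_k-r_k^\circ|\le C_K\big\{|r_k-r_k^\circ|+|r_k^\circ|\tilde G(\Delta_k)+|r_k^\circ|^2\big\}.
\]
Given $\iota_0\in(0,1)$, choose $K$, then $\iota$, then $\eta$. By \eqref{eq:lln} and \eqref{eq:r1}, for large $n$ the event
\[
\mathcal E=\Big\{\max_{m\le n}\Big|\sum_{k<m}\ell_k-\frac mn\psi\Big|\le\iota_0\Big\}
\]
has probability at least $1-\iota_0$.

We also have $\Delta_n\to0$ in probability. Indeed, for $\lambda\in(0,1)$, \eqref{eq:occa} provides a deterministic $k\in[(1-\lambda)n,n]$ at which $\Delta_k\to0$ in probability. Applying \eqref{eq:occb} from time $k$, on the event $|X_k|\le K'$, bounds the mean of $(|\Delta_n|\wedge1)^{\kappa+b}$ on that event by $C_{K'}\lambda+o(1)$. Let $\lambda\to0$ and then $K'\to\infty$.

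Let $\sigma$ be the first $m$ with $\sum_{k\le m}\ell_k>\psi+1$. Then $\mathcal M_{n\wedge\sigma}\le e^{\psi+1}N_{n\wedge\sigma}$, and both $N_{n\wedge\sigma}$ and $N_n$ have second moment at most one. On $\mathcal E$ we have $\sigma\ge n$. Hence
\[
1-\tilde G(\Delta_0)=\E\mathcal M_{n\wedge\sigma}=\E[\mathcal M_n;\mathcal E]+\mathcal O(\sqrt{\iota_0})=e^\psi\,\E N_n+\mathcal O(\sqrt{\iota_0})+o(1).
\]
The left side tends to $1$ and $\iota_0$ is arbitrary. This proves \eqref{eq:hell}.

\medskip\noindent\emph{Step 4: the limit law for $\kappa<2$.} For a single coordinate, Propositions \ref{prop:flux} and \ref{prop:G} give $\psi\le C\alpha(|u|^\kappa+t^2)$. Since $\E L_{n,j}=1$ and $\E L_{n,j}^\alpha\le\iota^\alpha+\Pb(L_{n,j}>\iota)^{1-\alpha}$, it follows from \eqref{eq:hell} that $\log L_{n,j}$ is tight.

As $N_n$ is bounded in $L^2$, every limit law of $(\log L_{n,j})_j$ has Laplace transform $e^{-\psi}$ on an open set of $\alpha$. This determines the law, so the sequence converges. The case $t=0$ defines $Z$ and gives \eqref{eq:lawZ}. The factor $e^{-q_0(t)}$ is the transform of $(t_j\zeta-\frac12I_\epsilon t_j^2)_j$, which gives the independent Gaussian part. Replacing $U$ by $m^{1/\kappa}U$ multiplies $\mathcal J(H_\alpha\circ U)$ by $m$, which gives the scaling property.

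Next we show that $\E e^{Z(u)}=1$. Take $J=1$, $t=0$ and $\Delta_0=0$, and write $L_k$ for $L_{k,1}$. By (A4) and Proposition \ref{prop:occ}, $\sum_{k<n}\KL(-\Delta_k)$ is tight under $\Qb$. Let $\sigma$ be the first $m$ with $\sum_{k\le m}\KL(-\Delta_k)>K$. By \eqref{eq:kl}, $\E[L_{n\wedge\sigma}\log L_{n\wedge\sigma}]\le K$. Hence, for $K'>1$,
\[
\E[L_n;L_n>K']\le\Qb(\sigma<n)+\frac{K+1}{\log K'} .
\]
So $L_n$ is uniformly integrable, and its limit has mean one.

Finally, \eqref{eq:lawZ} gives $\alpha^{-1}\E[1-e^{\alpha Z(u)}]\le C|u|^\kappa$. Monotone convergence as $\alpha\downarrow0$ yields $-\E Z(u)\le C|u|^\kappa$. In the other direction, Jensen's inequality with $\alpha=\frac14$ gives $-\E Z(u)\ge c\,\mathcal J(v\mapsto|u\cdot v|^\kappa)$. The right side is continuous and homogeneous in $u$, and positive for $u\neq0$. So it is at least $c|u|^\kappa$.

\medskip\noindent\emph{Step 5: general initial errors.} Take $\delta=0$ in \eqref{eq:occa}, under $\Pb$ and under $\Qb$. With \eqref{eq:kl}, this shows that $-\E\log L_k(\gamma^*,z)$ and $\E[L_k(\gamma^*,z)\log L_k(\gamma^*,z)]$ are bounded in $k$. Hence the martingale limit $L^\circ(z)$ is positive with mean one.

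Return to the array in the statement. Choose $0<s<s'<\kappa\wedge2$ and $m=\lceil\delta^{-s}\rceil=o(n)$. By \eqref{eq:occa} there is $k_n\in[m,2m]$ with $\E(|\Delta_{k_n}|\wedge1)^s\le C\delta^s$. So $(X_{k_n},\Delta_{k_n}/\delta)$ is tight. By the Markov property and Steps 2 to 4, the conditional law of $(L_{n,j}/L_{k_n,j})_j$ given $\F_{k_n}$ converges in probability to the law of $(L(w_j))_j$.

It remains to show that $L_{k_n,j}\to L^\circ(z_j)$ in probability. For fixed $l$, continuity gives $L_{l,j}\to L_l(\gamma^*,z_j)$, and $\Delta_l$ converges to the corresponding error at $\theta^*$. The latter tends to zero as $l\to\infty$. Apply \eqref{eq:occa} from time $l$ with exponent $s'$. As $m\delta^{s'}\to0$ and $m|\tau_n|^2\to0$,
\[
\sum_{l\le k<k_n}\KL(\Delta_{k,j}+\tau_{n,j})\to0
\]
in probability, as $n\to\infty$ and then $l\to\infty$. Stop the martingale $L_{k,j}/L_{l,j}$ before this predictable sum exceeds a small level. Pinsker's inequality then shows that $L_{k_n,j}/L_{l,j}\to1$ in the same sense. This proves the convergence in law.

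The limit law depends only on the limits $(w_j,z_j)$. Two coordinates with the same limits therefore differ by $o_P(1)$. Each is uniformly integrable, being nonnegative with mean one and having a limit with mean one. This gives \eqref{eq:equi}. \qed

\subsection{Proof of Proposition \ref{prop:tail}}

There is $C_1$ such that $\E[X_{k+m}^2|\F_k]^{1/2}\le|\beta^*||X_k|+C_1$ for all $m\ge1$. Put $K_1=2C_1/(1-|\beta^*|)$. Call a set $\Gamma$ of parameters \emph{$(m,c)$-separated} if
\begin{equation}\label{eq:sep}
\E\Big|\int L_m(\gamma,z)\,\mu(d\gamma,dz)-1\Big|\ge c
\end{equation}
whenever $|X_0|\le K_1$ and $\mu$ is a probability measure on $\Gamma\times\R$.

\emph{Step 1: separated sets have small mass.} Let $\Gamma$ be $(m,c)$-separated, and put $\bar L_k=\int L_k\,d\mu$. The ratio $\bar L_{im}/\bar L_{(i-1)m}$ is again a mixture as in \eqref{eq:sep}. It is started from $X_{(i-1)m}$, and its mixing measure is $\F_{(i-1)m}$-measurable. Let $\chi_i$ be its square root and $v_i=|X_{im}|$. The conditional mean of $\chi_i$ is at most $1$, and at most $1-c^2/8$ when $v_{i-1}\le K_1$. By Cauchy--Schwarz, the other hypothesis of Lemma \ref{lem:drift} holds as well. Therefore
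\begin{equation}\label{eq:walker}
\E\,\bar L_n^{1/2}\le C\rho_1^{\lfloor n/m\rfloor},
\end{equation}
with $C$ and $\rho_1<1$ independent of $m$ and $\mu$.

\emph{Step 2: mixing over errors cannot imitate the truth.} Suppose that the left side of \eqref{eq:sep} tends to zero along a sequence $(m_i,X_{0,i},\mu_i)$. By the martingale property it does so with $m_i$ replaced by $1$. That is, $\int h^\epsilon(z+\tau,\cdot)\,d\mu_i\to h^\epsilon(0,\cdot)$ in $L^1$. In the coordinate $y$ for translations, or $\log|y|$ for dilations, the mixture is a convolution. The characteristic function of $z+\tau$ under $\mu_i$ therefore tends to $1$ near the origin. Hence $z+\tau\to0$ in $\mu_i$-probability.

\emph{Step 3: fixed alternatives.} Every $\gamma\ne\gamma^*$ has a neighbourhood that is $(3,c)$-separated for some $c>0$. Suppose not. The function $L_3$ is continuous in $(\gamma,z,X_0)$, and hence continuous in $L^1(\Pb)$ by Scheff\'e's lemma. Step 2 then gives $L_3(\gamma,-\tau)=1$ a.s.\ for some $X_0$. This forces $\Delta_0=\Delta_1=\Delta_2=-\tau$. So, for $k=1,2$,
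\[
g^a(T_\tau\xi_k)-g^{a^*}(\xi_k)+(\beta-\beta^*)X_{k-1}+\omega-\omega^*+(1-\beta)\tau=0 .
\]
The case $k=1$ and (A5) give $\tau=0$ and $a=a^*$. Since $X_1$ is not constant, the case $k=2$ gives $\beta=\beta^*$ and $\omega=\omega^*$, a contradiction.

\emph{Step 4: shrinking alternatives.} Choose $K_0$ so that $|\gamma_{2m}^{-1}(\gamma)|\le K_0|\gamma_m^{-1}(\gamma)|$ for all $\gamma$ and $m\ge2$. Let $\mathcal A=\{1\le|w|\le K_0\}$. There are $c>0$ and $m_0$ such that $\gamma_m(\mathcal C)$ is $(m,c)$-separated whenever $m\ge m_0$ and $\mathcal C\subset\mathcal A$ has diameter at most $c$.

Otherwise there are $m_i\to\infty$, sets $\mathcal C_i$ shrinking to a point $w\in\mathcal A$, and mixtures for which the left side of \eqref{eq:sep} tends to zero. Step 2 and \eqref{eq:equi} give $L_{m_i}(\gamma_{m_i}(w),0)\to1$ in $L^1(\Pb)$. Then $L(w)=1$ a.s. This is impossible, because $\E\log L(w)<0$ for $w\ne0$ in each of the three regimes.

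\emph{Step 5: summation.} The shells $\gamma_m(\mathcal A)$, with $m\ge m_0$ a power of two, cover a punctured neighbourhood of $\gamma^*$. By Step 4, each is a union of a bounded number of $(m,c)$-separated sets. For $m\le n$, its volume in the coordinate $w=\gamma_n^{-1}(\gamma)$ is at most $C(n/m)^C$. By Step 3 and compactness, finitely many $(3,c)$-separated sets cover the rest of the support of $\pi$. For every $K'\geq1$, the shells with $m>n/K'$ lie in $\{|w|\le K\}$ for some $K$ independent of $n$. By \eqref{eq:walker} and the subadditivity of the square root,
\[
\E\Big[\Big(\int_{|w|>K}\Lambda_n(w)\,dw\Big)^{1/2}\Big]\le Cn^C\rho_1^{n/3}+C\sum_{m=2^j\le n/K'}(n/m)^C\rho_1^{n/m}.
\]
The right side tends to zero as $n\to\infty$ and then $K'\to\infty$. \qed

\end{document}
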